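# Exact Weight Conditions for Viscosity Approximation with Equilibrium Problems and Weakly Convergent Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wong proved strong convergence of a viscosity scheme for an equilibrium problem and a uniformly asymptotically regular nonexpansive semigroup in a Hilbert space. We replace their regularity assumption by weak convergence of the orbits, for semigroups indexed by the nonnegative part of a subgroup of $\mathbb R$. We then determine all weights for which the scheme converges strongly on every solvable problem of this class, whenever the sampling times and resolvent parameters stay away from zero. The criterion admits vanishing relaxation, but it does not follow from Halpern's two conditions, and delaying the relaxation by one step can destroy it. We also find the exact weights in the original setting of uniform asymptotic regularity and sampling times tending to infinity.

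**Mathematics Subject Classification.** 47H20, 47H09, 47J25, 49J40

**Keywords:** Viscosity approximation; Equilibrium problem; Nonexpansive semigroup; Weakly convergent orbits; Necessary and sufficient conditions.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $\Phi:C\times C\to\mathbb R$, let $EP(\Phi)$ be the set of $x\in C$ with $\Phi(x,y)\ge0$ for all $y\in C$. Our bifunctions always satisfy the usual conditions:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\to0^+}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Let $G\subset[0,\infty)$ be unbounded and closed under addition. A nonexpansive semigroup is a family $\Gamma=\{T_t:t\in G\}$ of nonexpansive self-mappings of $C$ with $T_sT_t=T_{s+t}$. We adopt the convention $0\in G$, $T_0=I$, and assume no continuity in $t$. The common fixed point set is $F(\Gamma)$, and $\Omega=F(\Gamma)\cap EP(\Phi)$.

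Given a contraction $f:C\to C$, a point $x_0\in C$, times $l_n\in G$ and numbers $r_n>0$, consider
$$
\begin{cases}\Phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{l_n}u_n,\quad n\ge0.\end{cases}\tag{1.1}
$$
The *weights* $\alpha_n,\beta_n,\gamma_n$ are nonnegative and have sum $1$. The scheme descends from the methods of Halpern [10] and Moudafi [15]. It combines the equilibrium iteration of Takahashi and Takahashi [20] with the semigroup iteration of Yao and Noor [23]. Its basic convergence theorem is the following.

**Theorem 1.1.** See Ceng and Wong [6, Theorem 3.1]. *Suppose that $\Omega\ne\emptyset$ and that, for every bounded $\widetilde C\subset C$,*
$$\lim_{t\to\infty}\ \sup_{s\in G}\ \sup_{x\in\widetilde C}\|T_sT_tx-T_tx\|=0.\tag{UARC}$$
*Let the weights lie in $(0,1)$ and satisfy*
$$\text{(C1) }\alpha_n\to0,\qquad\text{(C2) }\sum\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1.$$
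*If $l_n\to\infty$, $\liminf r_n>0$ and $r_{n+1}-r_n\to0$, then $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $z=P_\Omega f(z)$.*

Forms of uniform asymptotic regularity are also assumed by Aleyner and Censor [1] and Song and Xu [18]. López Acedo and Suzuki [12] gave an exact condition for the implicit method under such an assumption. Cianciaruso, Marino and Muglia [7] treat equilibrium problems with general continuous semigroups, but use integral means in place of single values $T_{l_n}u_n$. For one strongly nonexpansive mapping, (C1) and (C2) suffice for Halpern's iteration; see Saejung [17]. Recently Sulaver [19] found sharp thresholds for $r_n\to0$ when the equilibrium step is followed by a strongly quasi-nonexpansive mapping.

We study (1.1) itself under the following hypothesis.

**(W)** *$G=\mathbb G\cap[0,\infty)$ for a nonzero additive subgroup $\mathbb G$ of $\mathbb R$, and $T_tx$ converges weakly as $t\to\infty$ for every $x\in C$.*

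The main cases are $G=\mathbb N_0=\{0,1,\dots\}$ and $G=[0,\infty)$. Condition (UARC) forces the orbits to converge in norm, uniformly on bounded sets, whereas (W) is much weaker. It holds for the powers of an asymptotically regular nonexpansive mapping with a fixed point [16]. It holds for the gradient flow of a proper lower semicontinuous convex function with a minimizer [5], although such a flow need not converge in norm [2]. It even holds for the translations of $L^2(\mathbb R)$, which are isometries.

Theorem 3.1 gives a necessary and sufficient condition on arbitrary weights for (1.1) to converge whenever (W) holds, $\Omega\neq\emptyset$, $\liminf l_n>0$ and $\liminf r_n>0$. The weights of Theorem 1.1 satisfy it. The obstruction that it describes comes from the interaction of the two steps: many small equilibrium corrections can undo the weak escape of an orbit with almost no loss of norm. Theorem 3.2 gives the exact weights under (UARC) with $l_n\to\infty$, where this obstruction is absent.

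We write $\to$ for strong and $\rightharpoonup$ for weak convergence. An *interval* of indices is a finite set of consecutive integers.

## 2. Preliminaries

For a nonempty closed convex set $\Omega$, the point $z=P_\Omega x$ is characterized by $z\in\Omega$ and $\langle x-z,y-z\rangle\le0$ for all $y\in\Omega$. We also use
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$
The set $F(\Gamma)$ is closed and convex. If it is nonempty and $T_tx\rightharpoonup p$, then $p\in F(\Gamma)$, because
$$\limsup_t\|T_tx-p\|^2+\|p-T_sp\|^2=\limsup_t\|T_tx-T_sp\|^2\le\limsup_t\|T_tx-p\|^2$$
for index sets as in (W).

**Lemma 2.1.** See [3, 8]. *For $r>0$ and $x\in H$ there is a unique $u=S_rx\in C$ with $\Phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $S_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(\Phi)$. In particular,*
$$\|S_rx-p\|^2\le\|x-p\|^2-\|x-S_rx\|^2,\qquad p\in EP(\Phi).$$

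The next lemma is the standard Minty argument.

**Lemma 2.2.** *If $y\in C$ and $\Phi(v,y)\le0$ for all $v\in C$, then $y\in EP(\Phi)$.*

**Proof.** For $v_t=tv+(1-t)y$ with $0<t<1$, (A1) and (A4) give $0\le t\Phi(v_t,v)+(1-t)\Phi(v_t,y)\le t\Phi(v_t,v)$. Divide by $t$ and apply (A3). □

**Lemma 2.3.** *Let $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $0<\mu\le1$ and $A,\varepsilon\ge0$. Suppose that $s_{n+1}\le(1-\mu\alpha_n)s_n+A\alpha_n+\rho_n$ for $n\ge m$, and that $\sum_{n\in I}\rho_n\le\varepsilon$ for every interval $I\subset[m,\infty)$. Then $\limsup s_n\le A/\mu+\varepsilon$.*

**Proof.** Fix $n>m$ and put $\pi_k=\prod_{j=k+1}^{n-1}(1-\mu\alpha_j)$. Iteration gives
$$s_n\le\pi_{m-1}s_m+A/\mu+\sum_{k=m}^{n-1}\pi_k\rho_k.$$
The numbers $\pi_k\in[0,1]$ are nondecreasing in $k$, so Abel summation bounds the last sum by $\varepsilon$. Finally, $\pi_{m-1}\to0$ as $n\to\infty$. □

An *$(N,L)$-string* is a finite sequence $y_j=T_{t_j}y$, $1\le j\le N$, with $y\in C$, $t_j\in G$ and $t_{j+1}-t_j\ge L$. The next lemma is modelled on the Blum–Hanson theorem for linear contractions [4, 11]. Its proof also uses the idea of an almost-orbit [14] and the weakly stable subspace of a linear action [9].

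**Lemma 2.4.** *Assume (W) and $F(\Gamma)\ne\emptyset$. If $D\subset C\setminus F(\Gamma)$ is weakly compact, then there are $N,L\ge1$ such that $D$ contains no $(N,L)$-string.*

**Proof.** Call a set *frequent* if it contains $(N,L)$-strings for all $N,L$, and suppose that $D$ is frequent. If a finite union is frequent, then so is one of its members, by the pigeonhole principle. Compactness therefore gives $x\in D$ such that $D\cap V$ is frequent for every weak neighborhood $V$ of $x$. We show that $x\in F(\Gamma)$, which is a contradiction.

Let $\Psi\ge0$ be bounded on $D$ and nonincreasing along orbits. Cutting a long string into groups of length $N$, we find, for any $V,N,L$ and $\varepsilon>0$, an $(N,L)$-string in $D\cap V$ with
$$\Psi(y_1)-\Psi(y_N)<\varepsilon.\tag{2.2}$$

*Step 1. A net with asymptotically isometric orbits.* Apply (2.2) with $N=2$ and
$$\Psi(y)=\sum_{q\in P}\|y-q\|+\sum_{h\in Q}\|T_hy-y\|,$$
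where $P\subset F(\Gamma)$ and $Q\subset G$ are finite. Each summand is nonincreasing along orbits, so it drops by less than $\varepsilon$ on the orbit of $y_1$ up to time $L$. Directing the choices $(V,P,Q,L,\varepsilon)$ in the natural way, we obtain a net $y_\iota\rightharpoonup x$ in $D$ such that
$$\|T_sy_\iota-q\|-\|y_\iota-q\|\to0,\qquad\|T_{s+h}y_\iota-T_sy_\iota\|-\|T_hy_\iota-y_\iota\|\to0\tag{2.3}$$
for all $s,h\in G$ and $q\in F(\Gamma)$. By Tychonoff's theorem we may assume that all these norms converge and that $T_sy_\iota\rightharpoonup v(s)\in C$ for every $s$. The function $v$ is bounded and $v(0)=x$.

For $y\in C$, expand $\|T_{s+h}y_\iota-T_hy\|^2\le\|T_sy_\iota-y\|^2$ about $q$ and use (2.3). In the limit,
$$\|T_hy-q\|^2-2\langle v(s+h)-q,T_hy-q\rangle\le\|y-q\|^2-2\langle v(s)-q,y-q\rangle.\tag{2.4}$$

*Step 2. $v(t)$ converges weakly to a point of $F(\Gamma)$.* Taking $y=v(s)$ in (2.4) gives
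$$\|v(s+h)-T_hv(s)\|^2\le\|v(s+h)-q\|^2-\|v(s)-q\|^2.$$
Thus $\|v(s)-q\|$ is nondecreasing and bounded, and $\delta(s):=\sup_h\|v(s+h)-T_hv(s)\|\to0$. By (W), $T_hv(s)\rightharpoonup p_s\in F(\Gamma)$ as $h\to\infty$. Every weak cluster point of $v(t)$ at infinity lies within $\delta(s)$ of $p_s$. Hence there is only one, namely $p=\lim p_s\in F(\Gamma)$. After a translation we may assume $p=0$.

*Step 3. Averages of $v$ over separated times are small.* By (2.3) and polarization, $\lim_\iota\langle T_sy_\iota,T_ty_\iota\rangle=\varphi(s-t)$ for an even function $\varphi$ on $\mathbb G$. This function is positive definite, since each finite subset of $\mathbb G$ has a translate in $G$. So there are an orthogonal representation $U$ of $\mathbb G$ on a real Hilbert space $\mathcal K$ and a cyclic vector $\xi$ with $\langle U_s\xi,U_t\xi\rangle=\varphi(s-t)$.

Weak lower semicontinuity of the norm gives $\|\sum c_jv(t_j)\|\le\|\sum c_jU_{t_j}\xi\|$. Consequently there is a linear contraction $B:\mathcal K\to H$ with $v(t)=BU_t\xi$ for $t\in G$. Put
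$$\mathcal K_0=\{\eta\in\mathcal K:\langle U_t\zeta,\eta\rangle\to0\text{ as }t\to+\infty,\ \forall\zeta\in\mathcal K\}.$$
This closed subspace is invariant under the group, and so is $\mathcal K_0^\perp$. For $y\in H$ and $s\in\mathbb G$ we have $\langle U_tU_s\xi,B^*y\rangle=\langle v(t+s),y\rangle\to0$. By cyclicity $B^*H\subset\mathcal K_0$, so $B$ vanishes on $\mathcal K_0^\perp$.

With $\eta=P_{\mathcal K_0}\xi$, it follows that $v(t)=BU_t\eta$ and $\omega(L):=\sup_{t\ge L}|\langle U_t\eta,\eta\rangle|\to0$. If $h_1,\dots,h_N\in G$ are pairwise at least $L$ apart, then
$$\Big\|\frac1N\sum_jv(h_j)\Big\|^2\le\frac{\|\eta\|^2}N+\omega(L).\tag{2.5}$$

*Step 4. $x=0$.* Otherwise $V=\{y:2\langle x,y\rangle>\|x\|^2\}$ is a weak neighborhood of $x$. Take a string in $D\cap V$ satisfying (2.2) for $\Psi=\|\cdot\|^2$. Use (2.4) with $s=0$, $q=0$, $y=y_j$ and $h=t_N-t_j$:
$$\|x\|^2<2\langle x,y_j\rangle\le\varepsilon+2\langle v(t_N-t_j),y_N\rangle.$$
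Average over $j$ and apply (2.5). Since $D$ is bounded, letting $\varepsilon\to0$ and $N,L\to\infty$ gives $x=0$. Thus $x=p\in F(\Gamma)$. □

**Lemma 2.5.** *Under the hypotheses of Lemma 2.4, let $\theta>0$. There are an integer $N\ge1$ and $\sigma>0$ with the following properties.*

(1) *If $y_0,\dots,y_m\in C$, $t_j\in G$, $t_j\ge\theta$ and $\sum_{j<m}\|y_{j+1}-T_{t_j}y_j\|\le\sigma$, then $y_j\in D$ for at most $N$ indices $j$.*

(2) *$\|T_ty-y\|>\sigma/N$ whenever $y\in D$, $t\in G$ and $t\ge\theta$.*

**Proof.** The distance to $F(\Gamma)$ is weakly lower semicontinuous, so we can choose $0<\sigma<\operatorname{dist}(D,F(\Gamma))$. The set $D'=C\cap(D+\{y:\|y\|\le\sigma\})$ is weakly compact and misses $F(\Gamma)$. Hence it contains no $(N_0,L)$-string, for some $N_0,L$.

In (1), $y_j\in D$ implies $T_{t_0+\dots+t_{j-1}}y_0\in D'$. Keeping every $\lceil L/\theta\rceil$-th such index produces a string with gaps at least $L$. So (1) holds with $N=N_0\lceil L/\theta\rceil$. For (2), apply (1) to $y_0=\dots=y_N=y$. □

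## 3. Strong Convergence Theorems

Suppose that $\sum\gamma_n=\infty$. Divide $\mathbb N_0$ into consecutive intervals $P_0,P_1,\dots$, called *blocks*, closing each block as soon as its sum of $\gamma_n$ reaches $1/2$. Thus $\frac12\le\sum_{P_i}\gamma_n\le\frac32$, and only the last index of a block can have $\gamma_n\ge\frac12$. With $\alpha_{-1}=0$, define
$$a_i=\sum_{n\in P_i}\alpha_{n-1},\qquad b_i=\sum_{n\in P_i}\beta_n\gamma_n,$$
$$\kappa_i=\min\Big\{1,\ \min_{0\le k\le i}\Big(\frac1{i-k+1}+\sum_{j=k}^i(a_j+b_j)\Big)\Big\}.$$
If all $\gamma_n\ge\frac12$, then simply $a_i=\alpha_{i-1}$ and $b_i=\beta_i\gamma_i$. Our condition is the following.

**(C3)** *$\sum\gamma_n=\infty$, and for every $\eta>0$ there is $m$ such that*
$$\sum_{i\in J}\frac{a_i^2}{\kappa_i}\le\eta\Big(1+\sum_{i\in J}a_i\Big)\quad\text{for every interval }J\subset[m,\infty).$$

It says that $a_i/\kappa_i\to0$ in a weighted mean. Taking $J=\{i\}$ shows that it implies $a_i\to0$, and hence (C1).

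**Theorem 3.1.** *Let $\alpha_n,\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$. The following are equivalent.*

(a) *Conditions (C2) and (C3) hold.*

(b) *For all $H$ and $C$, every $\Gamma$ satisfying (W), every $\Phi$ satisfying (A1)–(A4) with $\Omega\ne\emptyset$, every contraction $f$, every $x_0\in C$, and all $l_n\in G$ and $r_n>0$ with $\liminf l_n>0$ and $\liminf r_n>0$, the sequences $\{x_n\}$ and $\{u_n\}$ in (1.1) converge strongly to $z=P_\Omega f(z)$.*

(c) *Statement (b) holds in the special case $G=\mathbb N_0$, $l_n\to\infty$, $r_n\equiv1$.*

**Proof.** Clearly (b) implies (c). Steps 1–6 prove that (a) implies (b), and Steps 7–9 prove that (c) implies (a). Both parts use one observation. If $\alpha_n\le\frac14$ throughout $P_i$, then $\gamma_n<\frac12$ implies $\beta_n\ge\frac14$ there, and consequently
$$b_i<\tfrac18\ \Longrightarrow\ \text{the last index }n\text{ of }P_i\text{ has }\gamma_n\ge\tfrac12.\tag{3.1}$$

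Assume (a). Let $c<1$ be the contraction constant of $f$, and let $z$ be the fixed point of the contraction $P_\Omega f$. Put $g=f(z)-z$ and $w_n=T_{l_n}u_n$. Ignoring finitely many blocks, we have $\sum_{P_i}\alpha_n\le\frac14$ and $l_n,r_n\ge\theta$ for some $\theta>0$.

**Step 1. The basic inequality.** Since $\|w_n-z\|\le\|u_n-z\|\le\|x_n-z\|$, induction gives $\|x_n-z\|\le\max\{\|x_0-z\|,\|g\|/(1-c)\}$. Let $M$ bound the diameter of the set of all $x_n,u_n,w_n,f(x_n)$ and $z$. As in Maingé's approach [13], we retain the dissipation
$$d_n=\gamma_n\|x_n-u_n\|^2+\beta_n\gamma_n\|x_n-w_n\|^2.$$
Apply (2.1) to
$$x_{n+1}-z=[\alpha_n(f(x_n)-f(z))+\beta_n(x_n-z)+\gamma_n(w_n-z)]+\alpha_ng.$$
The identity for the squared norm of a convex combination and Lemma 2.1 give
$$\|x_{n+1}-z\|^2\le(1-(1-c^2)\alpha_n)\|x_n-z\|^2-d_n+2\alpha_n\langle g,x_{n+1}-z\rangle.\tag{3.2}$$

**Step 2. The iterates form an approximate orbit.** Let $\lambda_n=l_n$ if $\gamma_n\ge\frac12$, and $\lambda_n=0$ otherwise. Put $E_n=\|x_{n+1}-T_{\lambda_n}x_n\|$. In the first case,
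$$E_n\le M\alpha_n+\beta_n\|x_n-w_n\|+\|x_n-u_n\|\le M\alpha_n+2\sqrt{d_n}.$$
In the second case $\beta_n\ge\frac14$, so
$$E_n\le M\alpha_n+\gamma_n\|x_n-w_n\|\le M\alpha_n+2\sqrt{\gamma_nd_n}.$$
In both cases $E_n\le M\alpha_n+3\sqrt{\gamma_nd_n}$. Set $Q_i=\sum_{P_i}(\alpha_n+d_n)$ and $M_1=M+4$. The Cauchy–Schwarz inequality and nonexpansiveness give
$$\sum_{n\in P_i}E_n\le M_1\sqrt{Q_i},\qquad\|x_m-T_{\lambda_n+\dots+\lambda_{m-1}}x_n\|\le\sum_{j=n}^{m-1}E_j\quad(n\le m).\tag{3.3}$$
Write $X_i=x_{\min P_i}$. In particular, $\|x_n-X_i\|\le M_1\sqrt{Q_i}$ for $n\in P_i$.

**Step 3. A weakly compact set without fixed points.** Fix $\varepsilon>0$. Call $i$ *bad* if $\langle g,x_n-z\rangle>\varepsilon$ for some $n\in P_i$. Let $D_\delta$ be the weak closure of $\{X_i:i\text{ bad},\ Q_i\le\delta\}$. We claim that $D_\delta\cap F(\Gamma)=\emptyset$ for some $\delta>0$.

Otherwise compactness gives $y\in F(\Gamma)\cap\bigcap_\delta D_\delta$. Along a net of bad indices we then have $X_i\rightharpoonup y$ and $Q_i\to0$. Step 2 shows that $\langle g,y-z\rangle\ge\varepsilon$. Each $P_i$ contains an $n$ with $\|x_n-u_n\|^2\le2Q_i$. For these $n$ we have $u_n\rightharpoonup y$ and, by (A2),
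$$\Phi(v,u_n)\le\theta^{-1}\|v-u_n\|\,\|u_n-x_n\|\to0,\qquad v\in C.$$
By (A4) and Lemma 2.2, $y\in\Omega$. But then $\langle g,y-z\rangle\le0$, a contradiction.

Fix such a $\delta$ and put $D=D_\delta$. Take $N,\sigma$ from Lemma 2.5, put $\rho=\sigma/(4N)$, and choose $\tau>0$ with $\tau^2\le\delta$ and $M_1\tau\le\rho$.

**Step 4. If $i$ is bad and $\sum_{j=k}^i\sqrt{Q_j}\le\tau$, then $b_j\le Q_j/(2\rho^2)$ for $k\le j\le i$, and $[k,i]$ contains at most $N$ bad indices.**

Indeed, $X_j\in D$ for every bad $j\in[k,i]$. For $n\in P_k\cup\dots\cup P_i$, (3.3) provides $s\in G$ with $\|X_i-T_sx_n\|\le\rho$; we take $s=0$ if $n\in P_i$. By Lemma 2.5(2) and commutativity,
$$4\rho<\|T_{l_n}X_i-X_i\|\le2\rho+\|T_{l_n}x_n-x_n\|\le2\rho+\|x_n-u_n\|+\|x_n-w_n\|.$$
Hence $4\rho^2\beta_n\gamma_n\le2d_n$, which is the first assertion.

Since $\tau\le\rho/4$, it follows that $b_j<\frac18$. By (3.1) and (3.3),
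$$\|X_{j+1}-T_{l_{\max P_j}}X_j\|\le M_1\sqrt{Q_j},\qquad k\le j<i.\tag{3.4}$$
These errors sum to at most $\rho\le\sigma$, so Lemma 2.5(1) gives the second assertion.

**Step 5. There is a constant $M_2$ such that, for every interval $J$,**
$$\sum_{i\in J,\ i\text{ bad}}\kappa_i\le N+M_2\sum_{j\in J}Q_j.\tag{3.5}$$

Let $p=\min J$. A bad $i$ with $Q_i>\tau^2$ has $\kappa_i\le Q_i/\tau^2$. By Step 4, at most $N$ bad indices $i\in J$ satisfy $\sum_{j=p}^i\sqrt{Q_j}\le\tau$, and together they contribute at most $N$.

For each remaining bad $i\in J$, let $k=k(i)\in(p,i]$ be the least index with $\sum_{j=k}^i\sqrt{Q_j}\le\tau$. Minimality and the Cauchy–Schwarz inequality give $\tau^2<(i-k+2)\sum_{j=k-1}^iQ_j$. Also $\sum_{j=k}^ia_j\le\sum_{j=k-1}^iQ_j$. Together with Step 4, these estimates yield
$$\kappa_i\le\Big(\frac2{\tau^2}+1+\frac1{2\rho^2}\Big)\sum_{j=k(i)-1}^iQ_j.$$
The intervals $[k(i)-1,i]$ lie in $J$, and a given $j$ belongs to at most $N+1$ of them. To see this, apply Step 4 on $[j+1,i]$ for the largest $i>j$ whose interval contains $j$. Summation proves (3.5).

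**Step 6. $x_n\to z$ and $u_n\to z$.** Let $\chi_n=1$ if $n$ lies in a bad block, and $\chi_n=0$ otherwise. Given an interval $I$, let $J=\{i:P_i\subset I\}$. At most two other blocks meet $I+1$.

Fix $\eta>0$ and use $a_i\le\eta\kappa_i+a_i^2/(\eta\kappa_i)$. If $\min I$ is large, then $a_i\to0$, (3.5), and (C3) with $\eta^2$ give
$$\sum_{n\in I}\alpha_n\chi_{n+1}\le\eta+\eta\Big(N+M_2\sum_{n\in I}(\alpha_n+d_n)\Big)+\eta\Big(2+\sum_{n\in I}\alpha_n\Big).$$
Choose $\eta$ small. Then the numbers $\rho_n=2M\|g\|\alpha_n\chi_{n+1}-d_n-\varepsilon\alpha_n$ satisfy $\sum_I\rho_n\le\varepsilon$ on all sufficiently late intervals. By (3.2),
$$\|x_{n+1}-z\|^2\le(1-(1-c^2)\alpha_n)\|x_n-z\|^2+3\varepsilon\alpha_n+\rho_n.$$
Lemma 2.3 gives $\limsup\|x_n-z\|^2\le3\varepsilon/(1-c^2)+\varepsilon$. Since $\varepsilon$ is arbitrary and $\|u_n-z\|\le\|x_n-z\|$, (b) follows.

**Step 7. (c) implies $\sum\alpha_n=\sum\gamma_n=\infty$ and $a_i\to0$.** Take $C=\mathbb R$, $\Phi=0$, $l_n=n+1$ and $x_0=1$. With $T_t=I$ and $f(x)=x/2$ we get $z=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$. This forces (C2).

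Next let $T_t=0$ for $t>0$ and $f\equiv1$. Again $z=0$, and now $x_n\in[0,1]$ and
$$\alpha_n(1-x_n)=x_{n+1}-x_n+\gamma_nx_n.$$
Once $x_n\le\eta<\frac12$ for all later $n$, summation gives $\sum_I\alpha_n\le2\eta(1+\sum_I\gamma_n)$ on all later intervals. Hence $\sum\gamma_n=\infty$. Taking $I=P_i-1$ gives $a_i\le5\eta$ for large $i$.

We now suppose that the inequality in (C3) fails and construct a counterexample to (c).

**Step 8. Selection of intervals.** Write $a(J)=\sum_Ja_i$. There are $\varepsilon>0$ and arbitrarily late intervals $J$ with $\sum_Ja_i^2/\kappa_i>\varepsilon(1+a(J))$. Since $a_i\to0$, such an interval splits into at most $1+a(J)$ intervals of $a$-mass at most $2$. So there are arbitrarily late $J$ with
$$a(J)\le2,\qquad\sum_Ja_i^2/\kappa_i>\varepsilon.$$

Call $i$ *exposed* if $\kappa_i\le4a_i/\varepsilon$. The other indices contribute at most $\varepsilon/2$ to the last sum. Since $\kappa_i\ge a_i$ for large $i$, the exposed indices of $J$ have $a$-mass at least $\varepsilon/2$.

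Along exposed indices, $\kappa_i\to0$. Thus, for large exposed $i$, the minimum defining $\kappa_i$ is attained on an interval $[k,i]$, and $a([k,i])\le\kappa_i$. The lengths of these intervals tend to infinity. By (C2), so do their left endpoints.

From the intervals attached to the exposed $i\in J$, extract a minimal subfamily with the same union, and order it from left to right. Its odd-numbered members are pairwise disjoint, as are its even-numbered members. One of these two families has $a$-mass at least $\varepsilon/4$. Let $\mathcal I$ be its set of right endpoints, and let $\widehat J$ be the smallest interval containing its members. Then $\sum_{\mathcal I}\kappa_i\ge\varepsilon/4$, and therefore
$$\sum_{i\in\mathcal I}a_i\ge\frac{\varepsilon^2}{16},\qquad\sum_{i\in\mathcal I}\kappa_i\le\frac8\varepsilon,\qquad a(\widehat J)\le3.\tag{3.6}$$

Choose infinitely many such families with disjoint hulls $\widehat J$. List all their members in increasing order as $[k_\nu,i_\nu]$, $\nu\ge1$, and set $i_0=0$. By starting late, we arrange that $k_1\ge1$, that $K_\nu:=i_\nu-k_\nu+1\ge4$, that $\kappa_{i_\nu}<\frac18$, and that $\alpha_n\le\frac14$ from the block $P_{k_1}$ on.

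**Step 9. The counterexample.**

*The semigroup.* Let $C=H=\ell^2(\mathbb Z)$, with basis $\{e_v\}$. Let $\Pi$ be the Markov kernel that sends $w<0$ to $w+1$, and sends $w\ge0$ to $w+1$ or $w+2$ with equal probabilities. Define
$$(Tx)(v)=\Big(\sum_wx(w)^2\,\Pi(w,v)\Big)^{1/2},\qquad T_t=T^t\quad(t\in\mathbb N_0).$$
The mapping $T$ preserves norms. It is nonexpansive, because the triangle inequality gives
$$|(Tx)(v)-(Ty)(v)|^2\le\sum_w(x(w)-y(w))^2\,\Pi(w,v).$$
Moreover $(T^tx)(v)^2\le\sum_{w\le v-t}x(w)^2\to0$. Thus (W) holds and $F(\Gamma)=\{0\}$.

Put $h_s=T^se_0$. This unit vector is supported in $[s,2s]$, with $h_s(s+j)^2=2^{-s}\binom sj$. Unimodality of the binomial coefficients gives
$$\|h_{s+1}-h_s\|^2\le\sum_v|h_{s+1}(v)^2-h_s(v)^2|\le3\max_j2^{-s}\binom sj\to0.\tag{3.7}$$
For $a,b\ge0$, $s\ge1$ and $1\le L\le t$, disjointness of supports gives
$$T^L(ah_s+be_{-t})=ah_{s+L}+be_{L-t}.\tag{3.8}$$

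*A reference path.* We define nonnegative unit vectors $Y_j$ and times $L_j$ by induction on $\nu$, starting with $Y_0=e_0$. At stage $\nu$ write $p=i_{\nu-1}$, $k=k_\nu$, $i=i_\nu$ and $\phi=\pi/(2(K_\nu-2))\le\pi/4$. We have $Y_p=e_0$.

Choose an integer $R\ge\nu$ such that all vectors and planes from earlier stages are supported in $(-R,R)$. By (3.7), we may also require $\|h_{s+\nu}-h_s\|\le2^{-\nu}/k$ for all $s\ge R$. Within this stage put $s_j=L_p+\dots+L_{j-1}$, and define successively
$$L_p=R,\qquad L_j=\nu\quad(p<j<k),\qquad L_j=2s_j\quad(k\le j<i).$$
With $t_j=L_j+\dots+L_{i-1}$, set
$$Y_j=\begin{cases}h_{s_j},&p<j\le k,\\ \cos((j-k-1)\phi)\,h_{s_j}+\sin((j-k-1)\phi)\,e_{-t_j},&k<j\le i.\end{cases}$$
Then $Y_i=e_0$, as the next stage requires. To each $j$ with $k<j<i$ attach the plane $\operatorname{span}\{h_{s_j},e_{-t_j}\}$.

*The bifunction.* We have $s_{j+1}=3s_j$ for $k\le j<i$, and the corresponding $t_j$ are distinct and at least $R$. Hence the planes of all stages are mutually orthogonal. They are also orthogonal to the vectors $Y_j$, $p\le j\le k$, of every stage.

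On each plane let $A=-(\tan\phi)\mathcal J$, where $\mathcal J$ is the quarter turn taking $h_{s_j}$ to $e_{-t_j}$. Let $A=0$ on the orthogonal complement of all the planes. Then $A$ is skew-adjoint and $\|A\|\le1$. So $\Phi(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A4), and $\Omega=\{0\}$.

The resolvent $S=S_1=(I+A)^{-1}$ acts on each plane as $\cos\phi$ times the rotation through $\phi$. By (3.8),
$$T^{L_j}SY_j=\begin{cases}Y_{j+1},&p\le j\le k,\\(\cos\phi)Y_{j+1},&k<j<i.\end{cases}\tag{3.9}$$

*The defect of the path.* For $n\in P_j$ put $l_n=L_j$ and $y_n=Y_j$. Then $l_n\to\infty$. Define
$$\omega_n=\beta_n\|y_n-y_{n+1}\|+\gamma_n\|T^{l_n}Sy_n-y_{n+1}\|\le2.$$
For $p<j<k$, (3.9) gives $\sum_{P_j}\omega_n\le2\|Y_{j+1}-Y_j\|\le2^{1-\nu}/k$. All such blocks, over all stages, contribute at most $2$.

Now let $k\le j\le i$. If $n\in P_j$ is not the last index, then $\omega_n\le2\gamma_n\le8\beta_n\gamma_n$. At the last index, (3.1) and (3.9) give $\omega_n\le4\beta_n\gamma_n+\phi^2/2$, and the term $\phi^2/2$ is needed only when $k<j<i$. Consequently
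$$\sum_{j=k}^i\sum_{n\in P_j}\omega_n\le8\sum_{j=k}^ib_j+\frac{\pi^2}{8(K_\nu-2)}\le8\kappa_i.\tag{3.10}$$

*Failure of convergence.* Take $f\equiv\Lambda e_0$ with $\Lambda>0$, $r_n\equiv1$ and any $x_0$. By (c), $x_n\to0$. Put $\Delta_n=\|x_n-y_n\|$, so that $\Delta_n\le2$ for large $n$. The vector $x_{n+1}-y_{n+1}$ is the sum of $\alpha_n(\Lambda e_0-y_{n+1})$ and a vector of norm at most $\Delta_n+\omega_n$. For large $n$, (2.1) therefore gives
$$\begin{aligned}\Delta_{n+1}^2&\le(\Delta_n+\omega_n)^2+2\alpha_n\langle\Lambda e_0-y_{n+1},x_{n+1}-y_{n+1}\rangle\\&\le\Delta_n^2+6\omega_n+3\alpha_n-2\Lambda\alpha_n\langle e_0,y_{n+1}\rangle.\end{aligned}$$
Sum over all $n$ in the blocks of a sufficiently late hull $\widehat J$. The $\alpha_n$ sum to at most $a(\widehat J)+1\le4$. The last inner product is nonnegative, and equals $1$ when $n+1\in P_i$ with $i\in\mathcal I$. By (3.6) and (3.10),
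$$-4\le6\Big(\frac{64}\varepsilon+2\Big)+12-\frac{\Lambda\varepsilon^2}8.$$
This is false for large $\Lambda$. Hence (c) implies (C3), and the proof is complete. □

Under (UARC), the same argument gives a different exact condition, for every index set allowed in Theorem 1.1.

**Theorem 3.2.** *For nonnegative weights with sum $1$, the following are equivalent.*

(a) *$\sum\alpha_n=\sum\gamma_n=\infty$ and $a_i\to0$.*

(b) *The sequences in (1.1) converge strongly to $z=P_\Omega f(z)$ whenever $\Gamma$ satisfies (UARC), $\Omega\ne\emptyset$, $l_n\to\infty$ and $\liminf r_n>0$.*

**Proof.** The semigroups in Step 7 satisfy (UARC), so (b) implies (a).

Conversely, (UARC) and the estimate $\|T_sx-T_tx\|\le\|T_sx-T_{s+t}x\|+\|T_{s+t}x-T_tx\|$ show that $T_tx$ converges uniformly on bounded sets. The limit lies in $F(\Gamma)$. Steps 1–3 apply up to the choice of $D$.

If $D=\emptyset$, take $\tau=\sqrt\delta$. Otherwise put $\rho=\operatorname{dist}(D,F(\Gamma))/5$ and choose $\tau$ as before. For large $n$ we then have $\|T_{l_n}y-y\|>4\rho$ on $D$, and $\operatorname{dist}(T_{l_n}X_j,F(\Gamma))<\rho$ for all $j$. If a large bad $i$ satisfied $\sqrt{Q_{i-1}}+\sqrt{Q_i}\le\tau$, the derivation of (3.4) would give $\operatorname{dist}(X_i,F(\Gamma))<2\rho$, although $X_i\in D$.

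So in either case $Q_{i-1}+Q_i>\tau^2/2$ for all large bad $i$. Thus (3.5) holds on late intervals with $N=1$, $M_2=4/\tau^2$, and every $\kappa_i$ replaced by $1$. With this replacement, (C3) follows from (a), and Step 6 applies. □

Theorem 3.1 yields two easily checked criteria.

**Corollary 3.1.** *If (C2) holds and $\alpha_n=o(\beta_n\gamma_n)$, then Theorem 3.1(b) holds.*

**Proof.** Clearly $\sum\gamma_n=\infty$. We have $a_i=o(b_{i-1}+b_i)$, $b_i\le\frac32$ and $\kappa_i\ge\min\{1,b_{i-1}+b_i\}$. Hence $a_i/\kappa_i\to0$, which gives (C3). □

**Corollary 3.2.** *Assume (C1), (C2) and $\limsup\beta_n<1$. If $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$, then Theorem 3.1(b) holds.*

**Proof.** The blocks have length at most some $R$. Fix $K$ and put $\sigma_n=\alpha_{n-K+1}+\dots+\alpha_n$. For large $i$ and $n+1\in P_i$ we have $\kappa_i\ge\min\{1/K,\sigma_n\}$. Also $\alpha_n\le\sigma_n$ and $\alpha_n\le\sigma_n/K+\sum_{m=n-K+1}^{n-1}|\alpha_{m+1}-\alpha_m|$. Therefore
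$$\frac{a_i^2}{\kappa_i}\le R\sum_{n+1\in P_i}\Big(K\alpha_n^2+\frac{\alpha_n}K+\sum_{m=n-K+1}^{n-1}|\alpha_{m+1}-\alpha_m|\Big).$$
Under either hypothesis, the sum over $i\in J$ is at most $(R/K+o(1))(1+a(J))$ as $\min J\to\infty$. Since $K$ is arbitrary, (C3) holds. □

**Remark 3.1.** Theorem 3.2 contains Theorem 1.1. For index sets as in (W), Corollary 3.1 replaces (UARC) by weak convergence of the orbits and $l_n\to\infty$ by $\liminf l_n>0$. It also removes the condition $r_{n+1}-r_n\to0$ and lets $\beta_n$ approach $0$ or $1$. Corollary 3.2 uses the step conditions of Wittmann [21] and Xu [22], and allows $\beta_n\equiv0$.

**Remark 3.2.** Condition (C3) depends on the order of the weights. Let $\alpha_{k^2}=1/k$ for $k\ge4$, and let all other $\alpha_n$ vanish. Then (C1) and (C2) hold. In both cases below, the unlisted $\beta_n$ are zero, $k\ge4$, and the blocks are singletons.

- If $\beta_{k^2+1}=k^{-1/2}$, then $\kappa_{k^2+1}\ge\frac12k^{-1/2}$. So $a_i/\kappa_i\to0$ and (C3) holds.
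- If instead $\beta_{k^2+2}=k^{-1/2}$, or if $\beta_n\equiv0$, the interval of length $k$ ending at $k^2+1$ gives $\kappa_{k^2+1}\le2/k$. So $a_i^2/\kappa_i\ge a_i/2$ and (C3) fails.

All these weights satisfy Theorem 3.2(a), so the two exact conditions are different. Both theorems concern convergence for a whole class of problems; an individual problem may converge with other weights.

**Remark 3.3.** The class of semigroups in Theorem 3.1 cannot be enlarged, for index sets as in (W). Take $\Phi=0$, $\beta_n=0$ and $\alpha_n=1/(n+2)$, which Corollary 3.2 allows. Suppose that, for a given $\Gamma$ with $F(\Gamma)\neq\emptyset$, the conclusion holds for all constant $f$ and all $l_n\to\infty$.

Let $y_n=T_{t_n}y\rightharpoonup u$ with $t_n\to\infty$, and pass to a subsequence with $l_n=t_{n+1}-t_n\to\infty$. For $f\equiv u$, convexity gives
$$\|x_{n+1}-y_{n+1}\|^2\le(1-\alpha_n)\|x_n-y_n\|^2+\alpha_n\|u-y_{n+1}\|^2.$$
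Put $d=\lim\|y_n-z\|^2$. Since $x_n\to z$ and $\|u-y_n\|^2\to d-\|u-z\|^2$, Lemma 2.3 gives $d\le d-\|u-z\|^2$. Thus $u=z\in F(\Gamma)$, and Opial's argument [16] shows that $T_ty$ converges weakly.
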